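# Joint conditional quantile screening for dependent covariates with arbitrary marginal distributions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study a linear model for one conditional quantile, with at most $s$ active covariates among $p\geq n$, and make no assumption on the marginal distributions of the covariates. Their dependence is restricted by a condition that holds for Gaussian copulas with eigenvalues bounded away from zero and infinity. The error may depend on all the covariates, provided that it keeps a uniform amount of mass near its quantile. Once $n$ exceeds a multiple of $s\log p$, a procedure based on linear programming estimates the slopes with error of order $s\log p/n$ in a clipped quadratic loss. For Cauchy marginals this bounds the $\ell_1$ error. The procedure retains at most $s$ covariates, including all whose signal exceeds that order, whether or not they are marginally important. The rate is minimax within a factor $\log p$ for all continuous marginals, and within a constant factor under a logarithmic tail condition when $s\leq p^{1/2}$. If the covariates and the error are mutually independent and the error scale is given, a second pass recovers the active set at signal level $\log p/n$.

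*Some key words*: Gaussian copula; Heavy-tailed covariate; Heterogeneity; Minimax rate; Quantile regression; Sure screening.

## 1. INTRODUCTION

Screening reduces a very large collection of covariates to a short list that should contain all the relevant ones (Fan & Lv, 2008). When the response is heterogeneous, a natural target is the set $\mathcal A_\tau$ of covariates on which the $\tau$th conditional quantile depends (He et al., 2013; Shao & Zhang, 2014). Wu & Yin (2015) ranked covariates using empirical versions of the cumulative sums
$$d_k(z)=E\big([\tau-I\{Y<Q_\tau(Y)\}]\,I(Z_k<z)\big).$$
Because the covariates enter only through indicators, their theory needs no moments.

Two difficulties remain. Their signal condition assumes that every active covariate is marginally visible, which correlation can prevent. Also, their bound on the length of the list is proportional to a quantity $E(\|V\|_{\rm E}^2)$ that is at least $p\min(\tau,1-\tau)^2/2$ for continuous covariates, so it certifies no reduction in the order of the dimension. We ask whether both difficulties can be removed while the marginal distributions are still left unrestricted.

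Consider the model
$$Y=\beta_0+Z^{\rm T}\beta+\epsilon,\qquad Q_\tau(\epsilon\mid Z)=0,\tag{1}$$
where $\mathcal A_\tau=\{k:\beta_k\neq0\}$ has at most $s$ elements. The theory of penalized quantile regression for (1) requires second moments of the covariates or more (Belloni & Chernozhukov, 2011; Wang et al., 2012). So do methods for heavy-tailed designs based on truncation or robust gradients (Fan et al., 2021; Zhou et al., 2026). Even without noise, $\ell_1$ minimization needs nearly $\log p$ moments to match the Gaussian sample size in general (Lecué & Mendelson, 2017), and normalizing the columns does not repair this (Mendelson, 2018).

Results beyond finite variance include sparse recovery and isometry properties for independent stable entries (Li & Zhang, 2013; Krishnan, 2025), and rates faster than $n^{-1/2}$ in fixed dimension (Davis et al., 1992). Gaussian copula regression (Cai & Zhang, 2018) permits general marginals, but it is linear in the latent normal scores, so heavy tails never enter its linear predictor.

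We give a procedure for (1) that involves no search over subsets and has three properties. First, it needs only $O(s\log p)$ observations, with a constant that does not depend on the marginals. These may be unknown, unequal, discrete, or without moments of any order. Second, it permits dependent covariates and heterogeneous errors, under Conditions 1 and 2 below. Third, its accuracy improves automatically as the tails become heavier, at a rate that we complement with lower bounds. We know of no earlier tractable procedure with these guarantees, even for Cauchy marginals.

The main observation is that clipping the residual turns (1) into a nearly additive model with bounded components. Fitting that model shows which coefficients are wrong, but clipping hides the sizes of their errors. We recover the sizes by solving a version of Wu & Yin's cumulative sum, restricted to the tails of each covariate, for the slope.

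Several ingredients are borrowed. The sign equation for a slope goes back to Brown & Mood (1951). Updating by coordinatewise medians and then pruning follows Berinde et al. (2008) and Needell & Tropp (2009). The additive fit is related to Ravikumar et al. (2009), the shrinking constraint to Agarwal et al. (2012), and the choice of scale to Lepski (1991). All proofs are in the Supplementary Material below.

## 2. SCREENING PROCEDURES

### 2·1. *Signal strength without moments*

We observe $n$ independent copies of $(Y,Z)$, where $p\geq n$, and we know the bound $s$. Write $P_n$, ${\rm var}_n$ and ${\rm cov}_n$ for moments under the empirical distribution, and put $\gamma=n^{-1}\log p$.

We centre the covariates so that
$$\max\{{\rm pr}(Z_k>0),{\rm pr}(Z_k<0)\}\leq3/4\qquad(k=1,\ldots,p).\tag{2}$$
This is no restriction. By Hoeffding's inequality, subtracting medians computed from $\lceil24\log p\rceil$ separate observations achieves (2) with probability at least $1-2p^{-2}$.

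Let $\psi(x)=\max\{-1,\min(x,1)\}$, and define
$$\phi_k(u)=E\{\psi(uZ_k)^2\},\qquad\Phi(v)=\sum_{k=1}^p\phi_k(v_k),$$
with empirical versions $\hat\phi_k$ and $\hat\Phi$. Both $\phi_k^{1/2}$ and $\hat\phi_k^{1/2}$ are subadditive and nondecreasing in $|u|$. In particular, $\Phi(2v)\leq4\Phi(v)$.

At error scale $\sigma$, the signal of the $k$th covariate is $\phi_k(\beta_k/\sigma)$, and the loss of an estimate $b$ is $\Phi\{(b-\beta)/\sigma\}$. For standard normal covariates and small errors, this is squared Euclidean loss up to constants.

### 2·2. *One update*

Fix a small constant $\eta\in(0,1/2]$, and let $\rho_\tau(x)=x\{\tau-I(x<0)\}$. An update takes an $s$-sparse vector $b$, a scale $t>0$ and an accuracy $\delta>0$.

*Step* 1. Let $\hat Q$ be a sample $\tau$th quantile of $Y-Z^{\rm T}b$, and put $r=(Y-Z^{\rm T}b-\hat Q)/t$.

*Step* 2. Let $\mathcal U_k=\{1/|Z_{ik}|:Z_{ik}\neq0\}$. Minimize
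$$P_n\rho_\tau\Big\{\psi(r)-a-\sum_kf_k(Z_k)\Big\},\qquad f_k(z)=\sum_{u\in\mathcal U_k}\theta_{ku}\psi(uz),$$
subject to
$$|a|\leq p,\qquad\max_k\sum_u|\theta_{ku}|\leq1,\qquad\sum_{k,u}|\theta_{ku}|\{\hat\phi_k(u)^{1/2}+\gamma^{1/2}\}\leq7(s\delta)^{1/2}.\tag{3}$$
This is a linear program with $O(np)$ variables. Denote the fitted function by $\hat f$ and its components by $\hat f_k$. Put $\nu_k={\rm var}_n(\hat f_k)$ and $T=\{k:\nu_k\geq\eta\delta/s\}$.

*Step* 3. For $k\in T$, let $z_k$ be the $\lceil n\eta\nu_k\rceil$th largest of the $|Z_{ik}|$. It is positive because $\nu_k\leq P_n(Z_k\neq0)$. Form the tail sum
$$D_k(u)=P_n\big[\{\tau-I(r<uZ_k)\}\,{\rm sgn}(Z_k)\,I(|Z_k|\geq z_k)\big],$$
which is nonincreasing in $u$ and changes sign. Let $J_k$ be the closed interval with centre $\sup\{u:D_k(u)>0\}$ and half-width $\eta/z_k$.

*Step* 4. For $k\in T$, let $u_k$ minimize ${\rm var}_n\{\psi(uZ_k)-\hat f_k\}$ over $u\in J_k\cup\{0\}$. For other $k$, let $u_k=0$. Put $\tilde b=b+tu$. Keep the $s$ coordinates with the largest $\hat\phi_k(\tilde b_k/t)$, set the others to zero, and call the result $\mathcal R(b,t,\delta)$.

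Steps 3 and 4 need only sorting and the minimization of univariate piecewise quadratic functions.

### 2·3. *Joint conditional quantile screening*

Fix constants $\delta_0$ and $K$, and let $\delta_n=Ks\gamma$. Choose a grid of scales $t_0,t_0/2,\ldots,2^{-j_0}t_0$.

Starting from $b=0$, apply updates at scale $t_0$ with $\delta=\delta_0,\delta_0/4,\ldots$ while $\delta>\delta_n$, and then once with $\delta=\delta_n$. Call the result $b(t_0)$. Continue down the grid by setting
$$b(t/2)=\mathcal R\{b(t),t/2,\delta_n\}.$$
Let $\hat t$ be the smallest grid value such that $\hat\Phi[\{b(\hat t)-b(t)\}/t]\leq3\delta_n$ for all grid values $t\geq\hat t$. Define
$$\hat\beta=b(\hat t),\qquad\hat{\mathcal A}_\tau=\{k:\hat\beta_k\neq0\}.$$
The procedure solves $j_0+O(\log n)$ linear programs, all on the same sample.

### 2·4. *A second pass for independent covariates*

Suppose that the error scale $\sigma$ is given. Let $\hat Q$ be the first-sample $\tau$th quantile of $Y-Z^{\rm T}\hat\beta$. On an independent sample of size $n$, compute
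$$R_k=\psi\Big\{\Big(Y-\hat Q-\sum_{j\neq k}\hat\beta_jZ_j\Big)\Big/(3\sigma)\Big\},\qquad\hat m_k=\sup_u\frac{|{\rm cov}_n\{R_k,\psi(uZ_k)\}|}{\hat\phi_k(u)^{1/2}+\gamma^{1/2}}.$$
Select $\tilde{\mathcal A}_\tau=\{k:\hat m_k>K_1\gamma^{1/2}\}$, where $K_1$ is a constant.

## 3. THEORETICAL PROPERTIES

*Condition* 1. There are $c_0,\sigma>0$ such that, almost surely and for $0<x\leq1$,
$${\rm pr}(\epsilon<\sigma x\mid Z)\geq\tau+c_0x,\qquad{\rm pr}(\epsilon\leq-\sigma x\mid Z)\leq\tau-c_0x.$$

*Condition* 2. There are $\lambda,\Lambda>0$ and $\kappa\in(0,1]$ with the following property. For any measurable $f_k:\mathbb R\to[-1,1]$, write $S=\sum_k\{f_k(Z_k)-Ef_k(Z_k)\}$ and $V=\sum_k{\rm var}\{f_k(Z_k)\}$. Then

(i) $\lambda V\leq E(S^2)\leq\Lambda V$;

(ii) $E(S^4)\leq\Lambda(V+V^2)$;

(iii) if all $f_k\geq0$ and $\pi=\sum_kEf_k(Z_k)\leq1$, then $\sum_{j\neq k}E\{f_j(Z_j)f_k(Z_k)\}\leq\Lambda\pi^{1+\kappa}$.

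Condition 1 holds if the error in (1) has a conditional density of at least $c_0/\sigma$ on $[-\sigma,\sigma]$. It imposes no moments, smoothness or upper bound on that density. Condition 2 is preserved by every coordinatewise transformation of $Z$, so it concerns dependence alone.

**PROPOSITION 1.** *Let $Z_k=h_k(X_k)$, where the $h_k$ are arbitrary measurable functions and $X\sim N(0,\Sigma)$ has unit variances. If the eigenvalues of $\Sigma$ lie in $[1/L,L]$, then Condition 2 holds with constants depending only on $L$. In particular, it holds for all independent covariates.*

Our main result is the following.

**THEOREM 1.** *Under model (1), the centring (2) and Conditions 1 and 2, there are positive constants $\eta,\delta_0,K,C_1$, depending only on $(\tau,c_0,\lambda,\Lambda,\kappa)$, with the following property. If $p\geq n\geq C_1s\log p$, then with probability at least $1-p^{-1}$,*
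$$\Phi\{(\hat\beta-\beta)/\sigma\}\leq C_1\frac{s\log p}{n}$$
*simultaneously for all grids satisfying*
$$\Phi(\beta/t_0)\leq\delta_0,\qquad2^{-j_0}t_0\leq\sigma\leq t_0.\tag{4}$$

The grid affects only the computing time, and does so logarithmically. It may depend on the data. For instance, given any bound $R\geq\max(\sigma,\|\beta\|_\infty)$, one can take $t_0=nR(1+\max_{i,k}|Z_{ik}|)$.

**THEOREM 2.** *Under the conditions of Theorem 1, including (4), $|\hat{\mathcal A}_\tau|\leq s$, and with probability at least $1-p^{-1}$:*

(i) *$\hat{\mathcal A}_\tau$ contains every $k$ with $\phi_k(\beta_k/\sigma)>C_1s\log p/n$;*

(ii) *for every $x>0$, it misses at most $C_1s/x$ of the covariates with $\phi_k(\beta_k/\sigma)\geq x\log p/n$.*

Under independence, the factor $s$ in part (i) can be removed.

**THEOREM 3.** *In addition to the conditions of Theorem 2, suppose that $Z_1,\ldots,Z_p,\epsilon$ are mutually independent. There are constants $K_1,C_2$, depending only on $(\tau,c_0)$, such that with probability at least $1-2p^{-1}$,*
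$$\{k:\phi_k(\beta_k/\sigma)\geq C_2\log p/n\}\subseteq\tilde{\mathcal A}_\tau\subseteq\mathcal A_\tau.$$

The lower bounds hold for each covariate distribution separately, even when it is known. The sharper one uses a further condition.

*Condition* 3. For some $M$ and all $k$, $E\log(1+u^2Z_k^2)\leq M\phi_k(u)$ whenever $\phi_k(u)\leq1/8$.

This holds if the covariates share, up to scale, one continuous law with finite variance. By Karamata's theorem it also holds if that law has a regularly varying tail of negative index.

**THEOREM 4.** *Let $Z$ satisfy Condition 2, with ${\rm pr}(Z_k\neq0)\geq1/4$ for all $k$. Let $\epsilon/\sigma$ be independent of $Z$ and standard Cauchy, shifted to have $\tau$th quantile zero. Suprema below are over $\beta_0$ and $s$-sparse $\beta$.*

(i) *Every estimator $b$ satisfies $\sup E\,\Phi\{(b-\beta)/\sigma\}\geq s/(128n)$.*

(ii) *Suppose also that Condition 3 holds and that $m=\lfloor p/s\rfloor$ satisfies $8\leq\log m\leq n$. Put $\theta=\log m/\{8(\Lambda+M+1)n\}$. Then every estimator satisfies $\sup E\,\Phi\{(b-\beta)/\sigma\}\geq s\theta/8$. Moreover, for every rule retaining at most $sm^{1/2}$ covariates, there is a model with $s$ signals equal to $\theta$ in which it misses at least $s/2$ of them on average.*

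These errors satisfy Condition 1. The loss of $\hat\beta$ never exceeds $2s$, so the rate in Theorem 1 also holds in expectation. Thus, under Condition 3 and $s\leq p^{1/2}$, that rate and the signal level $\log p/n$ in Theorems 2(ii) and 3 are optimal up to constants. We do not claim that Theorem 2(i) is sharp when $s$ grows.

The results have other limits. They use the linearity of (1), so unlike marginal rank screening the procedure is not invariant to transformations of $Y$. Condition 2 excludes strong common factors and tail-dependent laws such as the multivariate $t$. Right censoring that occurs at least $\sigma$ above the conditional quantile preserves Condition 1, but general censoring is not treated. The tuning constants have not been calibrated for practical use.

## 4. EXAMPLES

In each example the covariates have a Gaussian copula with $\Sigma=(0{\cdot}8^{|j-k|})$, the correlation matrix used by Wu & Yin (2015). Its eigenvalues lie in $[1/9,9]$. We assume (2), Condition 1 and (4), and take $s\log p/n$ sufficiently small.

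*Example* 1. Suppose that ${\rm pr}(|Z_k|>z)\asymp z^{-\alpha}$ uniformly in $k$ and $z\geq1$, where $0<\alpha<2$. Then $\phi_k(u)\asymp\min(|u|^\alpha,1)$, and Theorem 1 gives
$$\sum_k|\hat\beta_k-\beta_k|^\alpha\leq C\sigma^\alpha s\log p/n.$$
For Cauchy marginals the $\ell_1$ error is of order $\sigma s\log p/n$, compared with the usual $\sigma s(\log p/n)^{1/2}$ for normal marginals.

*Example* 2. Suppose that ${\rm pr}(|Z_k|>z)\asymp1/\log z$ uniformly in $k$ and $z\geq2$, so that not even a logarithmic moment exists. The same procedure, with the same constants, gives
$$\|\hat\beta-\beta\|_\infty\leq\sigma\exp\{-cn/(s\log p)\}.$$

*Example* 3. A binary covariate with frequency $\pi_k\leq1/2$ has $\phi_k(u)=\pi_k\min(u^2,1)$. Such covariates may be arbitrarily rare, and may be mixed with normal covariates and those of Examples 1 and 2. Their types need not be known.

## SUPPLEMENTARY MATERIAL

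### S1. *Proof of Proposition 1*

Expand $f_k(Z_k)=\sum_{d\geq0}a_{kd}H_d(X_k)$ in orthonormal Hermite polynomials. With $a_d=(a_{kd})_k$ and $\Sigma^{(d)}=(\Sigma_{jk}^d)$, we have $E(S^2)=\sum_{d\geq1}a_d^{\rm T}\Sigma^{(d)}a_d$. By the Schur product theorem, each $\Sigma^{(d)}$ has its eigenvalues in $[1/L,L]$. This proves (i), which is due to Guo & Zhang (2022).

Theorem 1 of Chen et al. (2015) states that, when $\Sigma\leq LI$, nonnegative functions satisfy
$$E\prod_kg_k(X_k)\leq\prod_k\{Eg_k(X_k)^L\}^{1/L}.$$
Taking $g_k=\exp\{\pm x(f_k-Ef_k)\}$ with $0<x\leq1$ gives $E\cosh(xS)\leq\exp(Cx^2V)$, where $C$ depends on $L$. Take $x^2=1/(1+V)$ and use $\cosh y\geq1+y^4/24$ to obtain (ii).

For (iii), put $\varrho=1-1/(2L)$. Then $|\Sigma_{jk}|\leq\varrho$ for $j\neq k$, and $\sum_k\Sigma_{jk}^2\leq L$. The operator norm of $\Sigma^{(d)}-I$ is therefore at most $4L\varrho^d$, directly for $d=1$ and by row sums for $d\geq2$. Nelson's (1973) hypercontractive inequality gives
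$$\sum_d\varrho^da_{kd}^2\leq(Ef_k^{1+\varrho})^{2/(1+\varrho)}\leq(Ef_k)^{2/(1+\varrho)}.$$
The sum in (iii) is thus at most $\pi^2+4L\pi^{2/(1+\varrho)}$. ∎

### S2. *Uniform deviation bounds*

Write $P$ for expectation over a new observation, with all fitted quantities held fixed. Let $\|f\|=(Pf^2)^{1/2}$ and $w(f)=\|f\|+\gamma^{1/2}$. Put
$$\xi_+=\tau-I(\epsilon\leq-\sigma\eta/8),\qquad\xi_-=I(\epsilon<\sigma\eta/8)-\tau.$$
Condition 1 gives $E(\xi_\pm\mid Z)\geq c_0\eta/8$.

Let $\mathcal G$ consist of the constant $1$ and the functions $\psi(uZ_k)$ and $I(|Z_k|\geq z)$, over all $k$, $u$ and $z>0$. Let $\mathcal F$ consist of $\mathcal G$ together with all functions
$$\psi(uZ_k)\psi(u'Z_k),\quad I(\pm Z_k>0),\quad\xi_\pm,\quad\xi_\pm I(Z_k\geq z),\quad\xi_\pm I(Z_k\leq-z).$$
Define $\|f\|_*$ as the infimum of $\sum_j|\theta_j|w(g_j)$ over finite representations $f=\sum_j\theta_jg_j$ with $g_j\in\mathcal G$. Finally, let
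$$G_1(x)=(x-1)_+,\quad G_2(x)=(|x|-\eta/16)_+,\quad G_3(x)=\rho_\tau(\epsilon/\sigma-x)-\rho_\tau(\epsilon/\sigma).$$

**LEMMA 1.** *For $n$ above an absolute constant, with probability at least $1-p^{-1}$,*
$$|(P_n-P)f|\leq C\gamma^{1/2}w(f)\qquad(f\in\mathcal F),\tag{S1}$$
$$|(P_n-P)G_l(f)|\leq C(\gamma^{1/2}\|f\|_*+\gamma)\qquad(\|f\|_*\leq p^2;\ l=1,2,3),\tag{S2}$$
*where $C$ is absolute.*

*Proof.* We use Theorem 6 of Maurer & Pontil (2009). Suppose that a class of $[0,1]$-valued functions can be covered, on any $2n$ points, by $\mathcal N$ sup-norm balls of radius $1/n$. If $n\geq16$, then with probability at least $1-e^{-x}$ every member satisfies
$$(P-P_n)f\leq\{18\,{\rm var}_n(f)\,\ell/(n-1)\}^{1/2}+15\ell/(n-1),\qquad\ell=x+\log(10\mathcal N).$$

On $2n$ points, the curve $u\mapsto\{\psi(uZ_{ik})\}_i$ has $\ell_1$ length at most $4n$, and each family of threshold indicators has at most $2n+1$ patterns. The functions $(1\pm f)/2$ and $1-f^2$, for $f\in\mathcal F$, therefore have $\mathcal N\leq Cpn^4\leq Cp^5$. The bound for $1-f^2$ gives $P_nf^2\leq2Pf^2+C\ell/n$. Hence, with probability at least $1-e^{-x}$,
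$$\sup_{f\in\mathcal F}|(P_n-P)f|/w(f)\leq C\gamma^{1/2}(1+x/\log p).$$
Take $x=2\log p$ to obtain (S1).

The same tail bound holds for the functions $\varsigma g$, where $g\in\mathcal G$ and $\varsigma$ is an independent random sign. Integrating it shows that $\sup_g|P_n\varsigma g|/w(g)$ has $L_q$ norm at most $C\gamma^{1/2}$ for $q=\log p$.

Each $G_l$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) each cost a factor 2 in $L_q$. Thus the supremum of $|(P_n-P)G_l(f)|$ over $\|f\|_*\leq B$ has $L_q$ norm at most $CB\gamma^{1/2}$. It exceeds $e^3$ times this bound with probability at most $p^{-3}$. A union bound over dyadic $B$ between $\gamma^{1/2}$ and $2p^2$ proves (S2). ∎

From now on we work on this event, with $\gamma$ small. By (S1),
$$\hat\phi_k(u)\leq2\phi_k(u)+C\gamma,\qquad\phi_k(u)\leq2\hat\phi_k(u)+C\gamma.\tag{S3}$$
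By (2) and (S1), $P_n(\pm Z_k>0)\leq7/8$. A function $g=\psi(uZ_k)-\psi(u'Z_k)$ is therefore positive on at most $7/8$ of the sample, and negative on at most $7/8$. The Cauchy–Schwarz inequality gives $(P_ng)^2\leq7P_ng^2/8$, so
$$P_ng^2\leq8\,{\rm var}_n(g).\tag{S4}$$

### S3. *Each update contracts the error*

**PROPOSITION 2.** *Under (1), (2) and Conditions 1 and 2, the constants $\eta,\delta_0,K$ can be chosen so that the following holds on the event of Lemma 1. For every $t\geq\sigma$, every $\delta\in[Ks\gamma,\delta_0]$ and every $s$-sparse $b$,*
$$\Phi\{(\beta-b)/t\}\leq\delta\quad\Longrightarrow\quad\Phi[\{\beta-\mathcal R(b,t,\delta)\}/t]\leq\delta/4.$$

Below, $c$ and $C$ depend only on $(\tau,c_0,\lambda,\Lambda,\kappa)$, while $C_\eta$ may also depend on $\eta$. We fix $\eta$ first, and then take $\delta_0$ small and $K$ large. The terms
$$C_\eta\delta^{1+\kappa},\qquad C_\eta(\gamma s\delta)^{1/2},\qquad C_\eta s\gamma$$
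can then be assumed smaller than $\eta^5\delta$. We call them negligible.

Put $v=(\beta-b)/t$ and $x_k=v_kZ_k$. The vector $v$ is $2s$-sparse, and $\hat\Phi(v)\leq3\delta$ by (S3). Write
$$r=\epsilon/t+W,\qquad W=a^*+\sum_kx_k,\qquad W_{-k}=W-x_k,\qquad f^*=a^*+\sum_k\psi(x_k),$$
where $a^*=(\beta_0-\hat Q)/t$.

**LEMMA 2.** *Let each $h_k$ be a convex combination of zero and indicators $I(|Z_k|\geq z)$. If at most $C_\eta s$ of them are nonzero and $\sum_kPh_k\leq C_\eta\delta$, then $P_n(\sum_kh_k-1)_+$ is negligible.*

*Proof.* Put $N=\sum_kh_k$. Since $0\leq h_k\leq1$, we have $(N-1)_+\leq\sum_{j\neq k}h_jh_k$. Condition 2(iii) gives $P(N-1)_+\leq C_\eta\delta^{1+\kappa}$. By Jensen's inequality, $\|h_k\|_*\leq(Ph_k)^{1/2}+\gamma^{1/2}$, so $\|N\|_*\leq C_\eta(s\delta)^{1/2}$. Apply (S2) with $G_1$. ∎

Let $\zeta=\eta^4$, and define
$$y_k=\zeta\psi(x_k/\zeta),\quad S=\sum_k(y_k-Py_k),\quad B_k=\{|x_k|\geq\zeta\},\quad\Omega=\{|S|>\eta/8\}.$$

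**LEMMA 3.** (i) *Both $P(\Omega)$ and $P_n(\Omega)$ are at most $C\eta^4\delta$, and $|a^*|\leq p$.*

(ii) *Outside $\Omega\cup\bigcup_{j\neq k}B_j$, we have $|W_{-k}|\leq\eta/2$.*

(iii) *$P_n|\psi(W)-f^*|\leq C\eta\delta$.*

*Proof.* Condition 2(ii), applied to the $y_k/\zeta$, gives $PS^4\leq\Lambda(\eta^8\delta+\delta^2)$. Also, $G_2(S)\leq(16/\eta)^3S^4$ and $\|S\|_*\leq C(s\delta)^{1/2}$. Hence (S2) gives
$$PG_2(S)+P_nG_2(S)\leq C\eta^5\delta.\tag{S5}$$
Since $G_2(S)\geq\eta/16$ on $\Omega$, the bounds for $\Omega$ follow.

Put $\mu=a^*+\sum_kPy_k$. Then
$$W=\mu+S+\sum_k(x_k-y_k),$$
and the $k$th summand vanishes outside $B_k$. Thus $|W-\mu|\leq\eta/8$ except on a fraction $C_\eta\delta$ of the sample.

Suppose that $\mu>\eta/4$. Outside that fraction, $r\leq0$ implies $\epsilon\leq-\sigma\eta/8$. Step 1 and (S1) then give
$$\tau\leq P_n(r\leq0)\leq\tau-P_n\xi_++C_\eta\delta\leq\tau-c_0\eta/8+C\gamma^{1/2}+C_\eta\delta,$$
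a contradiction. If $\mu<-\eta/4$, the same argument with $\xi_-$ contradicts $P_n(r<0)\leq\tau$. Hence $|\mu|\leq\eta/4$ and $|a^*|\leq1+2s\leq p$. On the set in (ii), $W_{-k}=\mu+S-y_k$, whose modulus is at most $3\eta/8+\eta^4\leq\eta/2$.

For (iii), let $N_0=\sum_kI(B_k)$. Since $\sum_kP(B_k)\leq\delta/\zeta^2$, Lemma 2 applies to $N_0$. At every observation,
$$|\psi(W)-f^*|\leq1+|\mu|+|S|+N_0\leq3+G_2(S)+(N_0-1)_+.$$
By (i), (S5) and Lemma 2, the set $\Omega\cup\{N_0\geq2\}$ contributes at most $C\eta^4\delta$.

Outside this set, the difference is zero if $N_0=0$. If only $B_k$ occurs, then $W=x_k+W_{-k}$ and $f^*=\psi(x_k)+W_{-k}$. By (ii), the difference is at most $\eta$, and it vanishes unless $|x_k|\geq1/2$. Finally, $\sum_kP_n(|x_k|\geq1/2)\leq4\hat\Phi(v)\leq12\delta$. ∎

**LEMMA 4.** *Let $\chi_k={\rm var}_n\{\hat f_k-\psi(x_k)\}$. Then*
$$\sum_k\chi_k\leq C\eta\delta,\qquad\sum_k\nu_k\leq C\delta,\qquad|T|\leq Cs/\eta.$$

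*Proof.* On the sample, $\psi(uZ_k)$ is affine in $u$ between consecutive points of $\mathcal U_k\cup\{0\}$, and constant beyond the largest. Up to sign, $\psi(x_k)$ is therefore a convex combination of at most two functions from Step 2 and zero. These functions have the same signs, so the cost in (3) is at most $2\hat\phi_k(v_k)^{1/2}+\gamma^{1/2}$. The total cost is at most
$$2(6s\delta)^{1/2}+2s\gamma^{1/2}\leq7(s\delta)^{1/2}.$$
Hence $f^*$ agrees on the sample with a feasible function.

Put $\Delta=\hat f-f^*$ and $\Delta_k=\hat f_k-\psi(x_k)$. The number $\psi(r)-\psi(W)$ lies between $0$ and $\epsilon/\sigma$. For fixed $x$, the difference $\rho_\tau(e-x)-\rho_\tau(e)$ cannot decrease when $e$ moves towards zero. Therefore
$$\rho_\tau\{\psi(r)-\hat f\}-\rho_\tau\{\psi(r)-f^*\}\geq G_3(\Delta)-2|\psi(W)-f^*|.$$
Optimality in Step 2 and Lemma 3(iii) give $P_nG_3(\Delta)\leq C\eta\delta$.

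By (3) and (S3), the defining representations of the $\Delta_k$ have total weight $\sum_j|\theta_j|w(g_j)\leq C(s\delta)^{1/2}$. Writing $\Delta=P\Delta+\sum_k(\Delta_k-P\Delta_k)$ gives
$$\|\Delta\|_*\leq2\|\Delta\|+C(s\delta)^{1/2}.$$
This is at most $p^2$, because both intercepts are bounded by $p$. Thus (S2) yields
$$PG_3(\Delta)\leq C\eta\delta+C\gamma^{1/2}\|\Delta\|.\tag{S6}$$

For a lower bound, Condition 1 gives
$$E\{G_3(x)\mid Z\}=\int_0^x\{{\rm pr}(\epsilon\leq\sigma y\mid Z)-\tau\}\,dy\geq c_0\min(x^2,|x|)/2.$$
Since $|\Delta_k|\leq2$, Condition 2(i) and (ii) give $P\Delta^4\leq C'\|\Delta\|^2(1+\|\Delta\|^2)$ for some $C'\geq1$. Put $A^2=2C'(1+\|\Delta\|^2)$. Then $P\{\Delta^2I(|\Delta|\leq A)\}\geq\|\Delta\|^2/2$, and so
$$PG_3(\Delta)\geq c_0\|\Delta\|^2/(4A)\geq c\min(\|\Delta\|^2,\|\Delta\|).$$
Together with (S6), this first excludes $\|\Delta\|>1$ and then gives $\|\Delta\|^2\leq C\eta\delta$. By Condition 2(i), $\sum_k{\rm var}(\Delta_k)\leq C\eta\delta$.

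To pass to empirical variances, use
$$\chi_k\leq{\rm var}(\Delta_k)+|(P_n-P)\Delta_k^2|+4|(P_n-P)\Delta_k|.$$
In the representation $\Delta_k=\sum_j\theta_jg_j$ we have $\sum_j|\theta_j|\leq2$ and $w(g_jg_l)\leq w(g_j)$. By (S1), the last two terms are at most $C\gamma^{1/2}\sum_j|\theta_j|w(g_j)$, and their sum over $k$ is negligible. This proves the first claim. The others follow from $\nu_k\leq2\hat\phi_k(v_k)+2\chi_k$ and the definition of $T$. ∎

**LEMMA 5.** *Let $T_0=\{k\in T:v_k\notin J_k\}$. Then $\sum_{k\in T_0}\nu_k\leq C\eta^2\delta$.*

*Proof.* For $k\in T$, put $E_k=\{|Z_k|\geq z_k\}$ and $F_k=\{|W_{-k}|>\eta/2\}$. At $u=v_k-\eta/z_k$,
$$r-uZ_k=\epsilon/t+W_{-k}+\eta Z_k/z_k.$$
The summand of $D_k(u)$ is therefore at least $\xi_+-I(F_k)$ when $Z_k\geq z_k$, and at least $\xi_--I(F_k)$ when $Z_k\leq-z_k$. Since $P_n(E_k)\geq\eta\nu_k\geq\eta^2K\gamma$, (S1) gives, for large $K$,
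$$D_k(v_k-\eta/z_k)\geq c_0\eta P_n(E_k)/16-P_n(E_k\cap F_k).$$
Interchanging $\xi_+$ and $\xi_-$ gives the same lower bound for $-D_k(v_k+\eta/z_k)$. If this bound is positive, then $v_k\in J_k$. Hence
$$c_0\eta P_n(E_k)/16\leq P_n(E_k\cap F_k)\qquad(k\in T_0).\tag{S7}$$

Let $\omega_k=\eta\nu_k/P_n(E_k)\leq1$. Put $h_k=\max\{I(B_k),\omega_kI(E_k)\}$ for $k\in T$, and $h_k=I(B_k)$ otherwise. Let $N=\sum_kh_k$. The events $B_k$ and $E_k$ are nested, and $P(E_k)\leq2P_n(E_k)$ by (S1). In view of Lemma 4, Lemma 2 applies to $N$.

At every observation,
$$\sum_{k\in T}\omega_kI(E_k\cap F_k)\leq I(\Omega)+2(N-1)_+.\tag{S8}$$
Indeed, the left side is at most $N$, which settles the claim on $\Omega$. Outside $\Omega$, Lemma 3(ii) shows that the $k$th term vanishes unless some $B_j$ with $j\neq k$ occurs. If exactly one $B_j$ occurs, the sum is at most $N-1$. If several occur, it is at most $N\leq2(N-1)$.

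Multiply (S7) by $\omega_k$, sum over $T_0$, and apply (S8). This gives $c_0\eta^2\sum_{k\in T_0}\nu_k/16\leq C\eta^4\delta$. ∎

*Proof of Proposition 2.* By (S4), and because zero is a candidate in Step 4,
$$\hat\phi_k(v_k)\leq16(\nu_k+\chi_k),\qquad\hat\phi_k(u_k)\leq32\nu_k.\tag{S9}$$
We bound the contributions to $\hat\Phi(v-u)$ from three groups of indices.

Outside $T$ we have $u_k=0$ and $\nu_k<\eta\delta/s$, and at most $2s$ indices contribute. By (S9) and Lemma 4, their total is at most $C\eta\delta$.

On $T_0$, the same bound follows from (S9) and Lemmas 4 and 5.

For $k\in T\setminus T_0$, the value $v_k$ is a candidate in Step 4. Hence (S4) gives
$$P_n\{\psi(u_kZ_k)-\psi(v_kZ_k)\}^2\leq32\chi_k.\tag{S10}$$
If $u_k=0$, this bounds $\hat\phi_k(v_k-u_k)$. Otherwise $|u_k-v_k|\leq2\eta/z_k$, and we split the sample into three parts:

- Observations with $|Z_k|>z_k$ have frequency at most $\eta\nu_k$.
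- Observations with $|u_kZ_k|\leq1$ and $|v_kZ_k|\leq1$ are covered by (S10).
- The rest have $\psi\{(v_k-u_k)Z_k\}^2\leq4\eta^2$, and frequency at most $\hat\phi_k(u_k)+\hat\phi_k(v_k)$.

Consequently,
$$\hat\phi_k(v_k-u_k)\leq\eta\nu_k+32\chi_k+4\eta^2\{\hat\phi_k(u_k)+\hat\phi_k(v_k)\}.$$
Summing over the three groups gives $\hat\Phi(v-u)\leq C\eta\delta$.

Finally, let $\mathcal K$ be the set kept in Step 4. Since $|\mathcal A_\tau\setminus\mathcal K|\leq|\mathcal K\setminus\mathcal A_\tau|$,
$$\sum_{k\in\mathcal A_\tau\setminus\mathcal K}\hat\phi_k(\tilde b_k/t)\leq\sum_{k\in\mathcal K\setminus\mathcal A_\tau}\hat\phi_k(\tilde b_k/t)=\sum_{k\in\mathcal K\setminus\mathcal A_\tau}\hat\phi_k(v_k-u_k).$$
Subadditivity of $\hat\phi_k^{1/2}$ now gives $\hat\Phi[\{\beta-\mathcal R(b,t,\delta)\}/t]\leq3\hat\Phi(v-u)$. By (S3), the population loss is at most $C\eta\delta$. As $C$ does not depend on $\eta$, we may choose $\eta\leq1/(4C)$. ∎

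### S4. *Proofs of Theorems 1–3*

*Proof of Theorem 1.* Take $C_1$ large enough that $C_1\geq60K$ and $60\delta_n\leq\delta_0$. Proposition 2 holds simultaneously for all inputs, so it can be iterated on one sample. By (4), induction and $\Phi(2v)\leq4\Phi(v)$,
$$\Phi[\{b(t)-\beta\}/t]\leq\delta_n/4$$
at every grid value $t\geq\sigma$.

Let $t^*\in[\sigma,2\sigma)$ be the smallest such value. For grid values $t\geq t^*$ we have $\Phi[\{b(t^*)-b(t)\}/t]\leq\delta_n$, and by (S3) the empirical version is at most $3\delta_n$. Thus $\hat t\leq t^*$. The definition of $\hat t$ and (S3) give $\Phi[\{\hat\beta-b(t^*)\}/t^*]\leq7\delta_n$. Therefore
$$\Phi\{(\hat\beta-\beta)/\sigma\}\leq4\Phi\{(\hat\beta-\beta)/t^*\}\leq60\delta_n.$$

For the choice of $t_0$ given after the theorem, $\hat\Phi(\beta/t_0)\leq s/n^2$, so (S3) gives $\Phi(\beta/t_0)\leq\delta_0$. ∎

*Proof of Theorem 2.* The vector $\hat\beta$ is $s$-sparse. Each missed covariate contributes its whole signal $\phi_k(\beta_k/\sigma)$ to the loss in Theorem 1. ∎

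*Proof of Theorem 3.* Condition on a first sample in the event of Lemma 1. The proof of (S1) applies to the second sample with the functions $R_k$ and $R_k\psi(uZ_k)$ added to $\mathcal F$. With probability at least $1-p^{-1}$, it gives (S3) and
$$|{\rm cov}_n\{R_k,\psi(uZ_k)\}-{\rm cov}\{R_k,\psi(uZ_k)\}|\leq C\gamma^{1/2}\{\phi_k(u)^{1/2}+\gamma^{1/2}\}$$
for all $k$ and $u$. If $\beta_k=0$, then $R_k$ is independent of $Z_k$. Hence $\hat m_k\leq K_1\gamma^{1/2}$ for a suitable $K_1$.

For active $k$, apply Lemma 3 with $b=\hat\beta$, $t=\sigma$ and $\delta=60\delta_n$. It gives ${\rm pr}(|W_{-k}|>1)\leq C_\eta\delta\leq1/2$. Condition 1 gives ${\rm pr}(|\epsilon|\leq\sigma)\geq2c_0$. The variable $U=\epsilon/\sigma+W_{-k}$ therefore satisfies ${\rm pr}(|U|\leq2)\geq c_0$, and it is independent of $Z_k$.

Put $g(x)=E\psi\{(U+x)/3\}$ and $X=\beta_kZ_k/\sigma$. Then $E(R_k\mid Z_k)=g(X)$, and $g-c_0\psi/3$ is nondecreasing. Two nondecreasing functions of $X$ have nonnegative covariance, so
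$${\rm cov}\{R_k,\psi(X)\}\geq c_0\,{\rm var}\{\psi(X)\}/3\geq c_0\phi_k(\beta_k/\sigma)/12.$$
The last step follows from (2) by the argument for (S4). Thus $\hat m_k\geq c\,\phi_k(\beta_k/\sigma)^{1/2}-C\gamma^{1/2}$, and a sufficiently large $C_2$ completes the proof. ∎

### S5. *Proof of Theorem 4*

Take $\sigma=1$. Each $\phi_k$ is continuous and increases from zero to ${\rm pr}(Z_k\neq0)$, so it takes every value in $(0,1/8]$. The Kullback–Leibler divergence between unit Cauchy laws whose locations differ by $a$ is $\log(1+a^2/4)$. Their squared Hellinger distance is therefore at most $2\psi(a)^2$.

For (i), use Assouad's method. Choose $u_k$ with $\phi_k(u_k)=1/(8n)$, and draw $\beta_1,\ldots,\beta_s$ independently and uniformly from the sets $\{0,u_k\}$. Set the other coefficients to zero. Changing one coordinate changes the law of the sample by at most $1/4$ in squared Hellinger distance, and hence by at most $1/2$ in total variation.

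Decode each coordinate as the value nearer to $b_k$ in the distance $\phi_k^{1/2}$. The decision is wrong with probability at least $1/4$, and an error costs at least $1/(32n)$. Summing over $k$ proves (i).

For (ii), choose $u_k$ with $\phi_k(u_k)=\theta$. Form $s$ disjoint blocks of $m$ indices, and let $\mathcal A$ contain one independent uniform index from each. Put $\beta_k=u_kI(k\in\mathcal A)$ and $\beta_0=-\sum_kE\psi(\beta_kZ_k)$. With $W=\beta_0+Z^{\rm T}\beta$ and $S=\beta_0+\sum_k\psi(\beta_kZ_k)$,
$$1+W^2/4\leq(1+S^2)\prod_{k\in\mathcal A}\{1+(|u_kZ_k|-1)_+\}^2\leq(1+S^2)\prod_{k\in\mathcal A}(1+u_k^2Z_k^2).$$
By Conditions 2(i) and 3, the divergence of the sample from the model with $(\beta_0,\beta)=0$ is at most $n(\Lambda+M)s\theta\leq(s\log m)/8$.

Let a rule retain at most $sm^{1/2}$ covariates, and let $N$ count those in $\mathcal A$. Suppose first that the data come from the zero model, independently of $\mathcal A$. Given the retained set, $N$ is then a sum of independent Bernoulli variables with total mean at most $sm^{-1/2}$. Hence $E_0\exp\{N(\log m)/2\}\leq e^s$. Under the actual joint law, the variational inequality for relative entropy gives
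$$\tfrac12(\log m)E(N)\leq s+(s\log m)/8.$$
As $\log m\geq8$, we obtain $E(N)\leq s/2$. This proves the screening claim.

Given an estimator $b$, retain the $2s$ indices with the largest $\phi_k(b_k)$. If a missed active index has $\phi_k(b_k)\geq\theta/4$, then so do at least $s$ inactive indices, and $\Phi(b-\beta)\geq s\theta/4$. Otherwise every missed active index contributes at least $\theta/4$, by subadditivity of $\phi_k^{1/2}$. In both cases $\Phi(b-\beta)\geq(s-N)\theta/4$, whose expectation is at least $s\theta/8$. ∎

## REFERENCES

AGARWAL, A., NEGAHBAN, S. & WAINWRIGHT, M. J. (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *Adv. Neural Info. Proces. Syst.* **25**.

BELLONI, A. & CHERNOZHUKOV, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* **39**, 82–130.

BERINDE, R., INDYK, P. & RUŽIĆ, M. (2008). Practical near-optimal sparse recovery in the L1 norm. In *Proc. 46th Allerton Conf. Commun. Contr. Comp.*

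BROWN, G. W. & MOOD, A. M. (1951). On median tests for linear hypotheses. In *Proc. 2nd Berkeley Symp. Math. Statist. Prob.*, 159–66.

CAI, T. T. & ZHANG, L. (2018). High-dimensional Gaussian copula regression: Adaptive estimation and statistical inference. *Statist. Sinica* **28**, 963–93.

CHEN, W.-K., DAFNIS, N. & PAOURIS, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280**, 643–89.

DAVIS, R. A., KNIGHT, K. & LIU, J. (1992). M-estimation for autoregressions with infinite variance. *Stoch. Proces. Appl.* **40**, 145–80.

FAN, J. & LV, J. (2008). Sure independence screening for ultrahigh dimensional feature space (with Discussion). *J. R. Statist. Soc.* B **70**, 849–911.

FAN, J., WANG, W. & ZHU, Z. (2021). A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *Ann. Statist.* **49**, 1239–66.

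GUO, Z. & ZHANG, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stoch. Proces. Appl.* **150**, 1037–58.

HE, X., WANG, L. & HONG, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *Ann. Statist.* **41**, 342–69.

KRISHNAN, S. R. (2025). Restricted quasiconvexity isometry property for symmetric $\alpha$-stable random matrices. arXiv:2507.02649.

LECUÉ, G. & MENDELSON, S. (2017). Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* **19**, 881–904.

LEDOUX, M. & TALAGRAND, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

LEPSKI, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Prob. Appl.* **35**, 454–66.

LI, P. & ZHANG, C.-H. (2013). Exact sparse recovery with L0 projections. arXiv:1302.0895.

MAURER, A. & PONTIL, M. (2009). Empirical Bernstein bounds and sample variance penalization. In *Proc. 22nd Conf. Learn. Theory*. arXiv:0907.3740.

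MENDELSON, S. (2018). Column normalization of a random measurement matrix. *Electron. Commun. Prob.* **23**. arXiv:1702.06278.

NEEDELL, D. & TROPP, J. A. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comp. Harmon. Anal.* **26**, 301–21.

NELSON, E. (1973). The free Markoff field. *J. Funct. Anal.* **12**, 211–27.

RAVIKUMAR, P., LAFFERTY, J., LIU, H. & WASSERMAN, L. (2009). Sparse additive models. *J. R. Statist. Soc.* B **71**, 1009–30.

SHAO, X. & ZHANG, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *J. Am. Statist. Assoc.* **109**, 1302–18.

WANG, L., WU, Y. & LI, R. (2012). Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Am. Statist. Assoc.* **107**, 214–22.

WU, Y. & YIN, G. (2015). Conditional quantile screening in ultrahigh-dimensional heterogeneous data. *Biometrika* **102**, 65–76.

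ZHOU, K., ZHANG, X., ZHANG, W. & WANG, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
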